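\documentclass[a4paper,11pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}\,}
\newcommand{\Cov}{\mathsf{Cov}\,}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Toe}{\mathfrak{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ud}{\,\mathrm{d}}

\begin{document}

\begin{center}
\Large\textbf{Pivotal Change Point Tests for Short Panels\\with Unknown Correlation Structure}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract:} The aim is to decide whether a change point statistic for panels of fixed length $T$ can be free of the within-panel correlation structure, in the same way as a ratio statistic is free of the variance. We consider statistics which, like the CUSUM and ratio statistics, depend only on the increments of the totals over the panels. No statistic built by finitely many algebraic operations and maxima has this property, unless it takes at most $2^{T-1}$ values. Nevertheless, for every $T\geq5$ we construct a scale invariant randomized $p$-value whose limiting null distribution is uniform for \emph{every} nonsingular stationary correlation structure, and which is consistent against every change point $\tau\leq T-2$. For Gaussian errors, it is exactly uniform. The remaining change point cannot be added: for any test with constant null rejection probability $\alpha$, the limiting powers at $\tau=1$ and $\tau=T-1$ sum to at most $1+\alpha$, and this bound is attained. These facts follow from a characterization of all finite sets of mean paths that such tests can detect. An explicit test of exact size also attains the optimal rate $T^{-1/2}$ in long panels.
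\end{quote}

\section{Introduction}
Suppose that $N$ panels are observed at $T$ time points, where $N$ is large and $T$ is fixed, and that their means may shift at a common unknown time. \cite{PP2016} compare a CUSUM statistic for this problem with the ratio statistic of \cite{PP2015}; see \cite{MPP2018} for dependent panels. The ratio removes the variance from the limiting distribution, but the correlations remain and have to be estimated or bootstrapped. This step matters. Under autoregressive errors, \cite{PP2016} report sizes of up to $7\%$ for the ratio test and $22\%$ for the CUSUM test at the nominal level $5\%$. We ask whether the correlations can be made to cancel out as well, without losing consistency.

For long series, ratio and self-normalized statistics are asymptotically pivotal \citep{HHH2008,SZ2010,HM2026}, but this rests on $T\to\infty$ and on restrictions of the dependence. For a Gaussian series of fixed length, \cite{PoP2018} give conditions under which a worst-case critical value controls the size over all stationary structures. The null rejection probability is then bounded, but it need not be constant. Tests based on phase randomization \citep{Theiler1992} are exact for \emph{circular} stationary Gaussian series \citep{Chan1997} and can miss their level otherwise \citep{Mammen2009}. To our knowledge, no consistent test of constant size was known in the full stationary model. The question is the counterpart, for autocorrelation, of the existence problem for similar tests that \cite{Linnik1968} studied in the Behrens--Fisher model. We answer it for every $T\geq3$ and every set of possible change points.

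\section{Panel Change Point Model}
We work with the model of \cite{PP2016},
\begin{equation}\label{model}
Y_{i,t}=\mu_i+\delta_i\I\{t>\tau\}+\sigma\eps_{i,t},\quad 1\leq i\leq N,\ 1\leq t\leq T,
\end{equation}
where $T\geq3$ and all of $\mu_i$, $\delta_i$, $\sigma>0$ are unknown. The \emph{null hypothesis} is $H_0:\tau=T$. Under the \emph{alternative} $H_1$, $\tau<T$ and some $\delta_i$ is nonzero. The assumptions are theirs too, except that singular correlation matrices are excluded.

\begin{assump}\label{A1}\normalfont
The vectors $[\eps_{i,1},\ldots,\eps_{i,T}]^\top$, $i\geq1$, are iid with zero mean and a positive definite covariance matrix $\{\rho_{|s-t|}\}_{s,t=1}^T$, where $\rho_0=1$.
\end{assump}

\begin{assump}\label{A2}\normalfont
$\Delta_N:=N^{-1/2}\sum_{i=1}^N\delta_i$ satisfies $|\Delta_N|\to\infty$.
\end{assump}

Put $n=T-1$. The CUSUM statistic $\mathcal{C}_N(T)$ and the ratio statistic $\mathcal{R}_N(T)$ of \cite{PP2016} are both functions of the \emph{increments of the totals},
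\[
D_N=\Big[\frac{1}{\sqrt N}\sum_{i=1}^N(Y_{i,t+1}-Y_{i,t})\Big]_{t=1}^{n}=\Delta_Ne_\tau+Z_N.
\]
Here $e_1,\ldots,e_n$ is the standard basis of $\R^n$ and $e_T=0$. Let $\Toe_n$ be the set of symmetric positive definite $n\times n$ Toeplitz matrices. By the central limit theorem, $Z_N$ converges in distribution to $Z\sim\mathsf{N}(0,\Sigma)$ with $\Sigma\in\Toe_n$. Every $\Sigma\in\Toe_n$ arises in this way, see Lemma~\ref{lem:onto} in the Appendix.

A \emph{test} is a Borel function $\varphi:\R^n\to[0,1]$, which gives the probability of rejection. It is \emph{similar of size $\alpha$} if
\[
\E_\Sigma\,\varphi(Z)=\alpha\quad\mbox{for all }\Sigma\in\Toe_n.
\]
A \emph{pivotal family} consists of similar tests $\varphi_\alpha$ of sizes $\alpha\in[0,1]$ that are continuous almost everywhere, satisfy $\varphi_\alpha(cx)=\varphi_\alpha(x)$ for $c\neq0$, and are such that $\alpha\mapsto\varphi_\alpha(x)$ is a continuous distribution function on $[0,1]$ for each $x$. Together with an independent variable $U$, uniform on $(0,1)$, the family defines the $p$-value
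\[
\mathcal{P}_N(T)=\inf\{\alpha:\varphi_\alpha(D_N)\geq U\}.
\]
Since $\prob[\mathcal{P}_N(T)\leq\alpha]=\E\varphi_\alpha(D_N)$, its limiting distribution under $H_0$ is uniform, whatever $\sigma$ and $\rho$ are. If the errors are Gaussian, it is exactly uniform for every $N\geq1$.

\section{Pivotal Statistics and Asymptotic Results}
Firstly, we show that no modification of the formula for $\mathcal{R}_N(T)$ along the usual lines can succeed. A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities. A function is semialgebraic if its graph is. This covers everything obtained by finitely many sums, products, ratios, roots, absolute values, maxima and case distinctions.

\begin{theorem}[No Algebraic Pivot]\label{thm:alg}
For every semialgebraic set $E\subset\R^n$, the closure of $\{\prob_\Sigma[Z\in E]:\Sigma\in\Toe_n\}$ contains an integer multiple of $2^{-n}$. Consequently, if $f$ is semialgebraic and the limiting null distribution of $f(D_N)$ is the same for all $\sigma$ and $\rho$, then this distribution is concentrated on at most $2^{n}$ points.
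\end{theorem}

In particular, there is no semialgebraic rejection region of constant size $1\%$, $5\%$ or $10\%$.

Next, we allow randomization. It costs nothing to replace $e_\tau$ by the increment vector $v\neq0$ of an arbitrary mean path. We call $v$ \emph{two-periodic} if $v_{j+2}=v_j$ for $1\leq j\leq n-2$. For $|z|<1$, write
\[
g_z=[1,z,\ldots,z^{n-1}]^\top\quad\mbox{and}\quad g_z'=[z^{n-1},\ldots,z,1]^\top.
\]
A nonempty finite set $V\subset\R^n\setminus\{0\}$ is \emph{admissible} if it has no two-periodic element and there is no $z\in(-1,1)$ for which it contains multiples of both $g_z$ and $g_z'$. For a given $\Sigma$, the \emph{limiting power} of a test $\varphi$ against $v$ is
\[
\beta(v)=\liminf_{|\Delta|\to\infty}\E_\Sigma\,\varphi(Z+\Delta v).
\]

\begin{theorem}[Detectable Mean Paths]\label{thm:paths}
Let $V\subset\R^n\setminus\{0\}$ be nonempty and finite.
\begin{enumerate}[(i)]
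\item If $V$ is admissible, there is a pivotal family such that $\varphi_\alpha(\Delta_Nv+Z_N)\to1$ in probability for all $\alpha\in(0,1)$ and $v\in V$, whenever $|\Delta_N|\to\infty$ and $Z_N$ has a limiting distribution $\mathsf{N}(0,\Sigma)$ with $\Sigma\in\Toe_n$.
\item If $V$ is not admissible, then $\min_{v\in V}\beta(v)\leq\max\{2\alpha,(1+\alpha)/2\}$ for every similar test of size $\alpha$ and every $\Sigma\in\Toe_n$.
\end{enumerate}
\end{theorem}

Since $e_1=g_0$ and $e_n=g_0'$, the first and the last change point form a forbidden pair. For model~\eqref{model}, this leads to the following answer to our question.

\begin{theorem}[Detectable Change Points]\label{thm:main}
For a nonempty set $\mathcal{T}\subset\{1,\ldots,T-1\}$, the following statements are equivalent. In (b) and (c), the convergences are required for all models satisfying Assumption~\ref{A1} and, under $H_1$, Assumption~\ref{A2}.
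\begin{enumerate}[(a)]
\item Either $T\geq5$ and $\{1,T-1\}\not\subset\mathcal{T}$, or $T=4$ and $\mathcal{T}$ is $\{1\}$ or $\{3\}$.
\item There is a pivotal family whose $p$-value satisfies
\[
\mathcal{P}_N(T)\xrightarrow[N\to\infty]{\mathcal{D}}U\ \mbox{ under }H_0,\qquad
\mathcal{P}_N(T)\xrightarrow[N\to\infty]{\prob}0\ \mbox{ under $H_1$ with }\tau\in\mathcal{T}.
\]
\item For some $\alpha\in(0,1/2)$, there are tests $\varphi^{(N)}$ such that $\E\varphi^{(N)}(D_N)\to\alpha$ under $H_0$ and $\E\varphi^{(N)}(D_N)\to1$ under $H_1$ with $\tau\in\mathcal{T}$.
\end{enumerate}
\end{theorem}

\cite{PP2016} prove consistency of $\mathcal{R}_N(T)$ for $\tau\leq T-3$. Thus, for every $T\geq4$, all of these change points can be detected by a statistic with no nuisance parameter in its limit. For $T\geq5$, so can $\tau=T-2$. The loss at the two ends can be quantified exactly.

\begin{theorem}[First and Last Change Point]\label{thm:ends}
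Every similar test of size $\alpha$ satisfies
\[
\beta(e_1)+\beta(e_{T-1})\leq1+\alpha\quad\mbox{for all }\Sigma\in\Toe_n.
\]
If $T\geq5$ and $0<\alpha<1$, some similar test of size $\alpha$ has $\beta(e_1)=\beta(e_{T-1})=(1+\alpha)/2$ and $\beta(e_\tau)=1$ for $2\leq\tau\leq T-2$, for all $\Sigma\in\Toe_n$.
\end{theorem}

\section{Elimination of the Covariance Structure}
For a vector $x$, let $x^-$ be $x$ without its last entry and $x^+$ be $x$ without its first entry. Define two filters
\[
A_ax=x^--ax^+\quad\mbox{and}\quad B_ax=x^+-ax^-,\qquad |a|<1.
\]
If $Z$ is centered Gaussian with a Toeplitz covariance matrix, then $\Var Z^-=\Var Z^+$. Hence both $A_aZ$ and $B_aZ$ have the covariance matrix $(1+a^2)\Var Z^--a\Cov(Z^-,Z^+)-a\Cov(Z^+,Z^-)$, and
\begin{equation}\label{flip}
A_aZ\overset{\mathcal{D}}{=}B_aZ.
\end{equation}
This is the familiar fact that inverting a root of a moving average filter preserves the autocorrelations \citep[Chapters~3 and~4]{BD1991}. We use it as a substitute for a permutation symmetry. For many values of $a$, we take an event for $A_aD_N$ that occurs under a large change, and subtract the same event for $B_aD_N$. The added events all occur together, whereas few of the subtracted ones can do so. The average of the differences has mean zero under $H_0$, equals one under a large change, and is never much below zero.

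Away from the ends of the panel, this gives a test in closed form. Fix $\alpha\in(0,1)$ and an integer $m$ with $7\leq m\leq T$. Average the totals $N^{-1/2}\sum_iY_{i,t}$ over the first $m$ consecutive blocks of length $b=\lfloor T/m\rfloor$, and let $\bar D_N\in\R^{m-1}$ be the increments of these averages. For $m=T$, we have $\bar D_N=D_N$. Consider the ratio type statistic
\[
\mathcal{Q}_a(y)=\max_{t=3,\ldots,m-4}\frac{\max_j|y_j|}{L_{a,t}(y)},\qquad
L_{a,t}(y)=\max\Big\{|y_{t-1}+ay_t+a^2y_{t+1}|,\ \max_{|j-t|\geq2}|y_j|\Big\},
\]
for $y\in\R^{m-2}$, where $0/0=0$ and a positive number divided by zero is infinite. With $M=\lceil m/\alpha\rceil$, $a_k=1/4+k/(4M)$ and $c=100M$, put
\begin{equation}\label{test}
\varphi(x)=\alpha+\frac{1-\alpha}{M}\sum_{k=1}^M\Big(\I\{\mathcal{Q}_{a_k}(A_{a_k}x)>c\}-\I\{\mathcal{Q}_{a_k}(B_{a_k}x)>c\}\Big).
\end{equation}

\begin{theorem}[Explicit Test]\label{thm:explicit}
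The function~\eqref{test} takes values in $[0,1]$. Let Assumption~\ref{A1} hold. Under $H_0$, $\E\varphi(\bar D_N)\to\alpha$ as $N\to\infty$, with equality for all $N$ if the errors are Gaussian. Under $H_1$ with $3b\leq\tau\leq(m-3)b$ and $\Delta_N\neq0$,
\[
\E\varphi(\bar D_N)\geq1-1600\,mc^2\,\frac{\sigma^2r(b)}{b^2\Delta_N^2},\qquad\mbox{where }r(b)=\Var\sum_{t=1}^b\eps_{1,t}.
\]
\end{theorem}

The bound holds for all $N$ and $T$. Let $T\to\infty$ with $m$, $\alpha$ and $\sigma$ fixed, and let the errors be Gaussian. If $r(b)=\mathcal{O}(b)$, the power tends to one as soon as $|\Delta_N|\sqrt T\to\infty$. This rate cannot be improved by any test based on the totals, even for independent errors with all parameters known, because the two mean vectors are at distance at most $|\Delta_N|\sqrt T$. At the same time, the size is exactly $\alpha$ under long memory or any other stationary structure.

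\section{Conclusions}
The correlation structure can be removed from the null distribution of a panel change point statistic without being estimated. An algebraic formula alone cannot do it, but an algebraic formula for the rejection \emph{probability} can. For $T\geq5$, the only loss in consistency is that one of the two extreme change points has to be given up.

\subsection{Discussion}
The construction uses only that the centered increments of the totals, under some normalization, have a nonsingular stationary Gaussian limit. By scale invariance, the normalization need not be known. Thus dependent panels are covered whenever such a limit exists, and so is a single Gaussian series.

The negative results concern tests of constant size based on $D_N$. They do not apply to conservative tests, or to tests that estimate $\Sigma$ from the individual panels. The positive results settle existence and rate. The constants in~\eqref{test} were chosen for a short proof and are too large for practical use. We do not know the best finite sample power of a similar test, nor whether a fixed non-randomized and non-algebraic function of $D_N$ can be both pivotal and consistent.

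\appendix
\section{Proofs}
Write $\nabla x=x^+-x^-$ and $\mathbf{1}=[1,\ldots,1]^\top$. We use three standard facts on semialgebraic objects \citep{BCR1998}. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Semialgebraic subsets of $\R$ are finite unions of points and intervals. Semialgebraic functions are continuous almost everywhere.

\begin{lemma}\label{lem:onto}
The map $\Gamma\mapsto\nabla\Gamma\nabla^\top$ sends $\Toe_{n+1}$ onto $\Toe_n$.
\end{lemma}
\begin{proof}
The image is a convex subset of $\Toe_n$, and $\Toe_n$ is open in the space of symmetric Toeplitz matrices. A convex set in finite dimension has the same interior as its closure, so it suffices to prove density. Any $\Sigma\in\Toe_n$ has entries $\int\cos((j-k)\omega)\,\nu(\mathrm{d}\omega)$ for a finite measure $\nu$ on $[0,\pi]$. Let $\nu_\gamma$ be the image of $\nu$ under $\omega\mapsto\max\{\omega,\gamma\}$, $0<\gamma<\pi$, and put
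\[
\Gamma_{jk}=\gamma\I\{j=k\}+\int\frac{\cos((j-k)\omega)}{2-2\cos\omega}\,\nu_\gamma(\mathrm{d}\omega).
\]
Then $\Gamma\in\Toe_{n+1}$ and $\nabla\Gamma\nabla^\top\to\Sigma$ as $\gamma\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We let the distribution concentrate along $\mathbf{1}$, a device used for size distortions by \cite{PrP2016}, and iterate. We claim that, for every bounded integer-valued semialgebraic $F$ on $\R^n$, the closure of $\{\E_\Sigma F(Z):\Sigma\in\Toe_n\}$ meets $2^{-n}\mathbb{Z}$. This is trivial for $n=0$.

Let $n\geq1$. For each $x$, the function $s\mapsto F(x+s\mathbf{1})$ is constant near $+\infty$ and near $-\infty$. The sum of these two constants depends on $x$ only through $\nabla x$. It therefore equals $F_1(\nabla x)$, where $F_1$ is bounded, integer-valued and semialgebraic on $\R^{n-1}$. If $G$ is standard normal and independent of $Z$, then $Z+sG\mathbf{1}$ has its covariance matrix in $\Toe_n$, and
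\[
\E F(Z+sG\mathbf{1})\to\tfrac12\E F_1(\nabla Z),\quad s\to\infty.
\]
By Lemma~\ref{lem:onto}, $\Var\nabla Z$ ranges over all of $\Toe_{n-1}$, so the claim follows by induction.

The first assertion is the case $F=\I_E$. For the second, the limiting distribution is that of $f(Z)$. Taking $E=\{f\leq s\}$ shows that its distribution function has all its values in $2^{-n}\mathbb{Z}$.
\end{proof}

The next lemma gives the two obstructions. Its second part uses analytic continuation in a nuisance parameter, a method that goes back to \cite{Linnik1968}.

\begin{lemma}\label{lem:obs}
Let $\varphi$ be similar of size $\alpha$ and $\Sigma\in\Toe_n$.
\begin{enumerate}[(i)]
\item If $v$ is two-periodic, then $\beta(v)\leq2\alpha$.
\item If $|z|<1$, then $\beta(g_z)+\beta(g_z')\leq1+\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
For vectors $w,w'$, let $\bar\beta(s,t)$ be the average of $\E_\Sigma\varphi(Z\pm sw\pm tw')$ over the four choices of signs. This function is continuous, and $\bar\beta(0,0)=\alpha$.

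(i) Take $w=\mathbf{1}$ and $w'=[(-1)^j]_{j=1}^n$. For independent standard normal $G,G'$, the vector $Z+sGw+tG'w'$ has its covariance matrix in $\Toe_n$. Thus $\E\bar\beta(sG,tG')=\alpha$ for all $s,t>0$. Since $\bar\beta$ is even in each argument, uniqueness of the Laplace transform in the squared arguments gives $\bar\beta\equiv\alpha$. As $v$ is a linear combination of $w$ and $w'$, and $\varphi\geq0$, we get $\E\varphi(Z+\Delta v)+\E\varphi(Z-\Delta v)\leq4\alpha$.

(ii) Take $w=g_z$ and $w'=g_z'$. The matrix $K=ww'^\top+w'w^\top$ has entries $z^{n-1+j-k}+z^{n-1-j+k}$. It is therefore Toeplitz, and its rank is at most two. For complex $\zeta$ in a narrow strip around the imaginary axis, let $f_\zeta$ be the function with Fourier transform
\[
\widehat f_\zeta(p)=\exp\{-p^\top(\Sigma+\zeta K)p/2\}=\widehat f_0(p)\exp\{-\zeta(p^\top w)(p^\top w')\}.
\]
Choose coordinates in which $\Sigma=I$ and $K=\mathrm{diag}(k_1,k_2,0,\ldots,0)$. There, $f_\zeta$ is a product of factors $(2\pi u)^{-1/2}e^{-x^2/(2u)}$ with $u=1+\zeta k_j$, and such a factor has $L^1$ norm $(|u|/\mathrm{Re}\,u)^{1/2}$. Hence $\zeta\mapsto f_\zeta$ is holomorphic with values in $L^1$, and $\|f_{\mathrm{i}\lambda}\|_1=\mathcal{O}(1+|\lambda|)$ for real $\lambda$. Since $\int\varphi f_\zeta=\alpha$ for small real $\zeta$, the same holds in the whole strip. Thus $F_\lambda=f_0-(f_{\mathrm{i}\lambda}+f_{-\mathrm{i}\lambda})/2$ satisfies, for $\lambda>0$,
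\[
\int\varphi F_\lambda=0,\qquad\|F_\lambda\|_1\leq C\min\{\lambda^2,\lambda\},\qquad
\widehat F_\lambda(p)=\widehat f_0(p)\big[1-\cos\big(\lambda(p^\top w)(p^\top w')\big)\big].
\]

Next, let $S_sf=f-[f(\cdot-sw)+f(\cdot+sw)]/2$, define $S_t'$ in the same way with $w'$, and put $F_{s,t}=S_sS_t'f_0$. Taylor's formula gives $\|F_{s,t}\|_1\leq C\min\{s^2,1\}\min\{t^2,1\}$. Moreover,
\begin{gather*}
\widehat F_{s,t}(p)=\widehat f_0(p)[1-\cos(sp^\top w)][1-\cos(tp^\top w')],\\
\ell(s,t):=\int\varphi F_{s,t}=\alpha-\bar\beta(s,0)-\bar\beta(0,t)+\bar\beta(s,t).
\end{gather*}
For $0<\theta<2$, we have $\int_0^\infty(1-\cos\lambda y)\lambda^{-1-\theta}\ud\lambda=c_\theta|y|^\theta$ with $c_\theta>0$. If $1<\theta<2$, then
\[
\int_0^\infty\!\!\int_0^\infty F_{s,t}\,(st)^{-1-\theta}\ud s\ud t=c_\theta\int_0^\infty F_\lambda\,\lambda^{-1-\theta}\ud\lambda,
\]
because both sides converge absolutely in $L^1$ and have the same Fourier transform. Integrating against $\varphi$ gives
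\begin{equation}\label{mellin}
\int_0^\infty\!\!\int_0^\infty\ell(s,t)(st)^{-1-\theta}\ud s\ud t=0.
\end{equation}
The left side is holomorphic in $0<\mathrm{Re}\,\theta<2$. So \eqref{mellin} holds for all $\theta\in(0,2)$.

Suppose that $\beta(w)+\beta(w')>1+\alpha$. Since $\bar\beta\leq1$, there are $\gamma>0$ and $s_0\geq1$ such that $\ell\leq-\gamma$ on $[s_0,\infty)^2$. This quadrant contributes at most $-\gamma s_0^{-2\theta}\theta^{-2}$ to \eqref{mellin}. The rest contributes $\mathcal{O}(\theta^{-1})$ as $\theta\downarrow0$. This is a contradiction.
\end{proof}

We now prepare the construction. Let $V$ be admissible, which forces $n\geq3$. We identify nonzero vectors with their directions, i.e., with points of the compact projective space $\mathbb{X}$. Its metric is the sine of the angle, $d(x,y)=\|x\wedge y\|/(\|x\|\|y\|)$, and we use the same formula in $\R^{n-1}$. Neighborhoods are open. Let $\mathcal{N}$ be the linear space of bounded, almost everywhere continuous Borel functions $\xi$ on $\mathbb{X}$ with $\E_\Sigma\xi(Z)=0$ for all $\Sigma\in\Toe_n$.

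Call $v$ \emph{geometric} if $v^-$ and $v^+$ are linearly dependent. A geometric $v\in V$ has direction $g_z$ or $g_z'$ with $|z|<1$, because the ratios $\pm1$ give two-periodic vectors. Its reversal $v'$ is not in $V$. Let $W\subset\mathbb{X}$ consist of $V$ and these reversals, and fix disjoint neighborhoods $\mathbb{B}_w$ of the points $w\in W$.

A function $h$ on $\mathbb{X}$ is \emph{attainable} if there is a constant $C$ with the following property. For every $\gamma>0$ and every neighborhood $O$ of $W$, some $\xi\in\mathcal{N}$ satisfies
\[
|\xi|\leq C\ \mbox{ everywhere},\qquad\xi=h\ \mbox{ on some neighborhood of }W,\qquad|\xi|\leq\gamma\ \mbox{ outside }O.
\]
Finite sums of attainable functions are attainable.

\begin{lemma}\label{lem:att}
\begin{enumerate}[(i)]
\item If $v\in V$ is not geometric, then $\I_{\mathbb{B}_v}$ is attainable.
\item Let $v=g_z\in V$ and $u=v^-$. On $\R^{n-1}$, put $\omega(y)=\min\{1,(2-d(y,u)/\eta)_+\}$ and $\omega(0)=0$. For all sufficiently small $\eta>0$, the function
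\[
h(x)=[1-\omega(B_zx)]\,\I_{\mathbb{B}_v}(x)+\omega(A_zx)\,\I_{\mathbb{B}_{v'}}(x)
\]
is attainable. For $v=g_z'\in V$, the same holds with $u=v^+$ and with $A$ and $B$ interchanged.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For fixed $y_0,y_1\in\R^{n-1}$, the expression $(y_0-ay_1)\wedge(v^--av^+)$ is a polynomial of degree at most two in $a$. Suppose that it vanishes for three values of $a$, and hence identically. The constant and quadratic terms give $y_0=c_0v^-$ and $y_1=c_1v^+$. The linear term then gives $(c_0-c_1)\,v^-\wedge v^+=0$, so $c_0=c_1$.

Let $x\neq0$. If $A_ax\wedge A_av=0$ for three values of $a$, it follows that $x=c_0v$. If $B_ax\wedge A_av=0$ for three values, it follows that $x^+=c_0v^-$ and $x^-=c_0v^+$ with $c_0\neq0$. Then $v_j=v_{j+2}$ for all $j\leq n-2$, which is excluded.

We can thus choose distinct $a_1,\ldots,a_M\in(0,1)$, with $M\geq\max\{3,2/\gamma\}$, such that $B_{a_k}w\wedge A_{a_k}v\neq0$ for all $w\in W$, and $A_{a_k}w\wedge A_{a_k}v\neq0$ for all $w\in W\setminus\{v\}$. Define
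\[
E_k=\{y:\|y\wedge A_{a_k}v\|\leq\eta\|y\|\|A_{a_k}v\|\},\quad
P_k=\{x:A_{a_k}x\in E_k\},\quad P_k'=\{x:B_{a_k}x\in E_k\}.
\]
The sets $P_k,P_k'\subset\mathbb{X}$ are compact. As $\eta\downarrow0$, they decrease to the zero sets of the two wedge products. By compactness, the following holds for small $\eta>0$. A point outside $O$ lies in at most two of the $P_k$ and in at most two of the $P_k'$. No $P_k'$ meets $W$, and no $P_k$ meets $W\setminus\{v\}$. Also, each $P_k$ contains a neighborhood of $v$. Hence $\xi=M^{-1}\sum_k(\I_{P_k}-\I_{P_k'})$ has the required properties with $C=1$. It belongs to $\mathcal{N}$ by~\eqref{flip}.

(ii) The two cases are exchanged by time reversal, so let $v=g_z$, $v'=g_z'$ and $u'=(v')^+$. Then
\[
B_av=(z-a)u,\quad A_av=(1-az)u,\quad A_av'=(z-a)u',\quad B_av'=(1-az)u'.
\]
The kernels of $B_z$ and $A_z$ are the lines through $v$ and $v'$, respectively. Since $n\geq3$, we have $d(u,u')>0$. For small $\eta$, the function $\omega$ equals one near $u$, vanishes near $u'$, and is constant near each of the finitely many points $A_zw$, $B_zw$ with $w\in W\setminus\{v,v'\}$. For $a\neq z$, $|a|<1$, put
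\[
\xi_a(x)=[\omega(B_ax)-\omega(A_ax)]-[\omega(B_zx)-\omega(A_zx)].
\]
Then $|\xi_a|\leq2$, and $\xi_a\in\mathcal{N}$ by~\eqref{flip}. Near $v$, all terms other than $\omega(B_zx)$ equal one, so $\xi_a=1-\omega(B_zx)$. Near $v'$, all terms other than $\omega(A_zx)$ vanish, so $\xi_a=\omega(A_zx)$. If $a$ is close to $z$, then $\xi_a=0$ near the other points of $W$. Finally, $\omega(A_ax)$ and $\omega(B_ax)$ are jointly continuous in $(a,x)$ at every $(z,x)$ with $x\notin\{v,v'\}$. So $\xi_a\to0$ uniformly on the compact set $\mathbb{X}\setminus O$ as $a\to z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
Part (ii) follows from Lemma~\ref{lem:obs}. We prove (i) in three steps.

\emph{Step 1: a common cutoff.} Let $h,h'$ be attainable, let $O$ be a neighborhood of $W$, and let $\gamma>0$. We claim that there are $\psi,\psi'\in\mathcal{N}$ and $\chi:\mathbb{X}\to[0,1]$, vanishing outside $O$, such that
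\begin{equation}\label{cutoff}
\psi=h,\ \psi'=h'\ \mbox{ near }W,\qquad|\psi-\chi h|\leq\gamma,\ |\psi'-\chi h'|\leq\gamma\ \mbox{ everywhere}.
\end{equation}
Start with $G_0=O$. Given $G_{k-1}$, choose $\xi_k,\xi_k'\in\mathcal{N}$ that are bounded by $C$ everywhere and by $\gamma/2$ outside $G_{k-1}$, and that equal $h,h'$ on a neighborhood $G_k\subset G_{k-1}$ of $W$. Let $\psi,\psi',\chi$ be the averages of $\xi_k,\xi_k',\I_{G_k}$ over $k=1,\ldots,M$. The difference $|\xi_k-h\I_{G_k}|$ is at most $C$, and it exceeds $\gamma/2$ only on $G_{k-1}\setminus G_k$. These sets are disjoint. Thus $|\psi-\chi h|\leq\gamma/2+C/M$, and likewise for $\psi'$. A large $M$ gives~\eqref{cutoff}.

\emph{Step 2: the conditional density of the $p$-value.} Take sufficiently small $\eta_j\downarrow0$. For $j\geq1$, let $h_j$ be the sum over the directions in $V$ of the functions from Lemma~\ref{lem:att}, with $\eta=\eta_j$ in part (ii). Let $h_0=0$. Each $h_j$ is attainable and takes values in $[0,1]$. For $j\geq0$, define probability densities in $s\in[0,1]$ by
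\[
\kappa_j(s)=2^{-j}+(2^j-1)\I\{s\leq2^{-j}\},\qquad q_j(s|x)=1+h_j(x)[\kappa_j(s)-1].
\]
Then $q_0=1$, $q_j\geq2^{-j}$ and $|\kappa_j-1|\leq2^j$.

Let $O_0=\mathbb{X}$. Given $O_{j-1}$, apply Step~1 to $h_j$, $h_{j-1}$, $O_{j-1}$ and $\gamma=8^{-j}/2$, obtaining $\psi_j,\psi_j',\chi_j$. Put
\[
\Psi_j(s,x)=\psi_j(x)[\kappa_j(s)-1]-\psi_j'(x)[\kappa_{j-1}(s)-1].
\]
Then $|\Psi_j-\chi_j(q_j-q_{j-1})|\leq4^{-j}$ and $\int_0^1\Psi_j\ud s=0$. Choose a neighborhood $O_j\subset O_{j-1}$ of $W$, within distance $1/j$ of $W$, on which $\Psi_j=q_j-q_{j-1}$.

Every $x\notin W$ lies in $O_{j-1}\setminus O_j$ for exactly one $j=j(x)$. At such a point, the terms $\Psi_k$ with $k<j$ telescope, and $\chi_k=0$ for $k>j$. Therefore, for $j\leq J\leq\infty$,
\begin{equation}\label{ring}
\Big|1+\sum_{k=1}^J\Psi_k-\big[(1-\chi_j)q_{j-1}+\chi_jq_j\big]\Big|\leq\sum_{k\geq j}4^{-k}<2^{-j}.
\end{equation}
The expression in square brackets is at least $2^{-j}$. For $J<j$, we have $1+\sum_{k\leq J}\Psi_k=q_J$. So every partial sum, as well as the limit $q(s|x)=1+\sum_{k\geq1}\Psi_k(s,x)$, is a probability density in $s$. Define
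\[
\varphi_\alpha(x)=\int_0^\alpha q(s|x)\ud s,
\]
and put $\varphi_\alpha=\alpha$ on $W$ and at the origin. The integrated partial sums take values in $[0,1]$ and belong to $\alpha+\mathcal{N}$. By dominated convergence, $\varphi_\alpha$ is similar of size $\alpha$. The convergence is locally uniform outside $W$, so $\varphi_\alpha$ is continuous almost everywhere. We have obtained a pivotal family.

\emph{Step 3: consistency.} For $\alpha\geq2^{-k}$, we have $\int_0^\alpha q_k\ud s\geq h_k-2^{-k}$. Also $\int_0^\alpha q_k\ud s\geq\alpha$, since $q_k$ is nonincreasing in $s$. Hence \eqref{ring} gives, for $j=j(x)$ with $2^{1-j}\leq\alpha$,
\begin{equation}\label{lower}
\varphi_\alpha(x)\geq\max\big\{\alpha,\ \min\{h_{j-1}(x),h_j(x)\}\big\}-3\cdot2^{-j}.
\end{equation}
Let $v\in W$ and $x_N=\Delta_Nv+Z_N$. Then $d(x_N,v)\to0$ in probability. Moreover, $\prob[Z_N\in\R v]\to0$, because $\R v$ is a closed null set. Thus $x_N\in\mathbb{B}_v\setminus W$ with probability tending to one, and $j(x_N)\to\infty$ in probability.

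If $v\in V$ is not geometric, then $h_k=1$ on $\mathbb{B}_v$ for all $k\geq1$. If $v=g_z\in V$, then $B_zv=0$, so $h_k(x_N)=1$ as soon as $x_N\in\mathbb{B}_v$ and $d(B_zZ_N,u)\geq2\eta_k$. The distance $d(B_zZ_N,u)$ has an almost surely positive limit in distribution, because $B_zZ$ is nondegenerate in dimension $n-1\geq2$. The case $v=g_z'$ is symmetric. In all cases, the minimum in~\eqref{lower} equals one with probability tending to one, and $\varphi_\alpha(x_N)\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The vector $e_\tau$ is two-periodic exactly when $n=2$ or $(n,\tau)=(3,2)$. The only geometric basis vectors are $e_1=g_0$ and $e_n=g_0'$. So (a) says that $V=\{e_\tau:\tau\in\mathcal{T}\}$ is admissible, and it implies (b) by Theorem~\ref{thm:paths}(i). Clearly, (b) implies (c).

Assume (c) and take Gaussian errors, so that $Z_N\sim\mathsf{N}(0,\Sigma)$ for all $N$. A subsequence of $\varphi^{(N)}$ converges weak$^*$ in $L^\infty(\R^n)$ to a test $\varphi$. By Lemma~\ref{lem:onto}, $\varphi$ is similar of size $\alpha$. Fix $\Sigma$ and suppose that (a) fails. By Theorem~\ref{thm:paths}(ii), there are $\tau\in\mathcal{T}$, $\gamma>0$ and numbers $s_k$ with $|s_k|\to\infty$ such that $\E\varphi(Z+s_ke_\tau)<1-\gamma$. Choose $N_1<N_2<\ldots$ with $\E\varphi^{(N_k)}(Z+s_ke_\tau)<1-\gamma$. Then choose $\delta_1,\delta_2,\ldots$ recursively so that $\Delta_N=s_k$ for $N_k\leq N<N_{k+1}$. Assumption~\ref{A2} holds, but the power does not tend to one. This contradicts (c).
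\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ends}]
The inequality is Lemma~\ref{lem:obs}(ii) with $z=0$. For $T\geq5$, take the test $\varphi_\alpha$ constructed above for $V=\{e_1,\ldots,e_{n-1}\}$. It has limiting power one on $V$. Since $e_n\in W$, inequality~\eqref{lower} gives $\beta(e_n)\geq\alpha$. Average this test with the one for $V=\{e_2,\ldots,e_n\}$. The average has limiting power one at $e_2,\ldots,e_{n-1}$ and at least $(1+\alpha)/2$ at both ends. The inequality forces equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
In this proof, $\|\cdot\|$ is the maximum norm. All $a_k$ lie in $[1/4,1/2]$, and $c\geq700$.

\emph{Range.} Clearly $\varphi\leq1$ and $\varphi(0)=\alpha$. By scale invariance, let $\|x\|=1$. If $\mathcal{Q}_a(B_ax)>c$, then $L_{a,t}(B_ax)\leq\gamma:=2/c$ for some $t$. Suppose that the same $t$ serves for two grid points $a\neq a'$. Put $\zeta=2\gamma/|a-a'|$, so that $8\gamma\leq\zeta\leq0.16$.

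For $|j-t|\geq2$, both $|x_{j+1}-ax_j|$ and $|x_{j+1}-a'x_j|$ are at most $\gamma$. Hence $|x_j|\leq\zeta$ and $|x_{j+1}|\leq\zeta$. As $3\leq t\leq m-4$, this covers all coordinates except $x_t$ and $x_{t+1}$. For $y=B_ax$,
\begin{equation}\label{three}
y_{t-1}+ay_t+a^2y_{t+1}=(1-a^2)[x_t+ax_{t+1}+F(a)],\qquad F(a)=\frac{a^2x_{t+2}-ax_{t-1}}{1-a^2}.
\end{equation}
On $[1/4,1/2]$, we have $|F|\leq\zeta$ and $|F'(a)|\leq\zeta/(1-a)^2\leq4\zeta$. The square bracket in~\eqref{three} is at most $4\gamma/3$ in absolute value at both $a$ and $a'$. Subtracting gives $|x_{t+1}|\leq16\zeta/3$, and then $|x_t|\leq4\zeta$. Thus $\|x\|<1$, a contradiction. So at most $m-6$ of the subtracted indicators in~\eqref{test} equal one, and $\varphi\geq\alpha-m/M\geq0$.

\emph{Size.} Under $H_0$, the vector $\bar D_N$ is centered and has a covariance matrix in $\Toe_{m-1}$ that does not depend on $N$. For Gaussian errors, \eqref{flip} gives $\E\varphi(\bar D_N)=\alpha$. The general case follows from the central limit theorem, since $\varphi$ is semialgebraic.

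\emph{Power.} Write $\tau=(t+1-\theta)b$ with $3\leq t\leq m-4$ and $\theta\in[0,1]$. Then $\E\bar D_N=\Delta_Nv$, where $v=\theta e_t+(1-\theta)e_{t+1}$. We show that $\varphi(x)=1$ whenever $\|x-v\|\leq1/(20c)$. Replacing $v$ by such an $x$ changes the norm of either filtered vector by at most $3/(40c)$, and each of its denominators $L_{a,s}$ by at most $3/(20c)$.

We have $L_{a,t}(A_av)=0$ and $\|A_av\|\geq\max\{\theta/4,1-\theta\}\geq1/5$. Hence $\mathcal{Q}_a(A_ax)\geq(4c-3/2)/3>c$.

The vector $y=B_av$ is supported on $\{t-1,t,t+1\}$ and $\|y\|\leq1$. By~\eqref{three},
\[
y_{t-1}+ay_t+a^2y_{t+1}=(1-a^2)[\theta+a(1-\theta)]\geq3/16.
\]
If $|s-t|\geq3$, the left side is at most $2L_{a,s}(y)$. If $|s-t|\leq2$, it equals
\[
a^{s-t}(y_{s-1}+ay_s+a^2y_{s+1})+\sum_{|j-t|\leq1,\ |j-s|\geq2}a^{j-t+1}y_j,
\]
which is at most $18L_{a,s}(y)$. So $L_{a,s}(y)\geq1/96$ for all $s$. Consequently, $L_{a,s}(B_ax)\geq1/100$ and $\mathcal{Q}_a(B_ax)\leq200<c$. This proves $\varphi(x)=1$.

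By scale invariance, $\varphi(\bar D_N)=1$ whenever $\|\bar D_N-\E\bar D_N\|\leq|\Delta_N|/(20c)$. Each of the $m-1$ coordinates of $\bar D_N$ has variance at most $4\sigma^2r(b)/b^2$, and Chebyshev's inequality completes the proof.
\end{proof}

\end{document}
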